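# Weather Forecasts for Independently Powered Green Datacenters: a Mean Field Prophet Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federation of micro-datacenters can save grid energy by sending jobs to the sites that are producing renewable energy. We ask how much more it could save with a perfect weather forecast. We consider single-server sites with independent, identically distributed stationary sources, and Poisson arrivals of non-preemptive jobs. Service times are i.i.d. with finite mean and are unknown before a job starts. The number of sites, and then the time horizon, tend to infinity. If the best scheduler without a forecast uses a fraction $u$ of the renewable production, we prove that a scheduler with a perfect forecast uses at most $u-u\ln u$. A forecast therefore recovers at most a fraction $1/e$ of the production, whatever the laws of the sources and of the service times. The bound is sharp at every load for deterministic service times, and in light traffic for every service time law. For two-state Markov sources and exponential service times we compute the value of the forecast explicitly.

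## 1 Introduction

A datacenter that owns a renewable source and has no storage can use that source only while it is working. Federating many small datacenters helps, because a dispatcher can place each job where energy is available. A job, however, stays where it was placed, and the weather may change before it ends. An operator may thus be tempted to invest in forecasts, and would like to know what they can bring.

Neglia, Sereno and Bianchi [1] analyzed such a federation with two-state Markov sources, exponential jobs, and a dispatcher that sees only the present weather. Here we keep their architecture, allow general sources and service times, and compare the best scheduler that sees past and present weather with the best one that also sees the future.

A simple situation suggests what to expect. Suppose that sunny spells are rare, much shorter than a job, and exponentially distributed. One job then captures one spell. Suppose also that there are only enough jobs for a fraction $u$ of the spells. Without a forecast all spells in progress look alike, and the federation uses a fraction $u$ of the energy. With a forecast it selects the longest spells, and uses the fraction
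$$\int_{\ln(1/u)}^\infty xe^{-x}\,dx=u-u\ln u=:\psi(u).$$

This situation leaves out most of what a forecast could be used for. In general one job can be timed to cover several spells, an early job can block a better one, and the weather can have structure on many time scales. We prove that none of this can make the forecast more valuable. In the mean field limit, with i.i.d. stationary sources and i.i.d. service times not known in advance, the fraction $v$ used with a perfect forecast at load $\rho<1$ satisfies
$$\rho\le u\le v\le\psi(u).$$
At every load, every interior point of this region occurs for some source and service time law. In particular, a forecast lets the federation use all of its production only when this was already possible without one.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 reduces the large federation to a single site. In Section 5 we prove the inequality and its sharpness, solve the model of [1] with a forecast, and give an application to the Bahncard problem. We end by showing that independence of the sources cannot be dropped.

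## 2 Related Work

Geographical load balancing with energy-aware objectives is studied in [2, 3]. Predictions enter this literature through online optimization with switching costs, where guarantees depend on the look-ahead window or on the prediction errors [3, 4]. Our model has no switching cost. Its only friction is that a job occupies its site for a random time.

The curve $\psi$ is known in optimal stopping. Hill and Kertz [5] showed that it bounds the expected maximum of any $[0,1]$-valued sequence in terms of the optimal stopping value. Their result concerns a single choice. Our scheduler makes repeated choices that block one another, and its reward is normalized by mean production. We do not use their theorem.

The reduction to one site follows Whittle's relaxation for restless bandits [6]. Letting the real system follow independent simulated copies of a single-site policy is an idea of Hong, Xie, Chen and Wang [7].

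Two lines of work are closest to our main proof. The first is rent-or-buy. The optimal randomized ratio for ski rental is $e/(e-1)$ [8]. Karlin, Kenyon and Randall [9] extended it to Fleischer's Bahncard problem [10], where a purchase is valid for a *fixed* time, by bounding the offline cost through a family of threshold algorithms. We follow this strategy, with a new family that works for *random* validity periods of any law. Recent work on leasing treats menus of fixed durations [11] and adversarial revocation [12].

The second is online matching of reusable resources with random usage times, which maximizes the reward from served requests. Goyal, Iyengar and Udwani [13] obtain the ratio $1-1/e$ for large inventories using ranked units and a fluid description of returns. Both devices influenced our construction. Our Lemma 1 is a relative of their monotonicity arguments, of the residual schedule comparison of Bei, Tang and Wu [14, Lemma 4.1], and of the positivity of mass principle in potential theory. To our knowledge, Lemma 2 and the results drawn from it are new, as is the forecast formula of Theorem 4.

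## 3 Problem

There are $N$ sites, each with one server. A working server consumes one unit of power and an idle one consumes none. The source of site $i$ provides power $w_i(t)\in[0,1]$, $t\in\mathbb R$, and the grid supplies the rest. The processes $w_i$ are independent copies of a stationary process $w$ with càdlàg paths and mean $s>0$. We assume neither the Markov property nor mixing.

Jobs arrive as a Poisson process of rate $N\lambda$. Their service times are independent copies of a variable $D>0$, with tail $\bar G(t)=P(D>t)$ and mean $1/\mu<\infty$. The load is $\rho=\lambda/\mu\in(0,1)$. Arrivals, service times and sources are mutually independent, and the system is empty at time $0$.

A scheduler starts each arriving job at an idle site. If there is none, the job waits in a central FIFO queue. Jobs are never interrupted or moved. The scheduler knows all the laws and the history of the system, and may randomize, but it does not know a service time before the job starts. A *causal* scheduler knows, at time $t$, all the sources on $(-\infty,t]$. A *prophet* knows them on all of $\mathbb R$.

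The performance of a scheduler is the renewable power used per site,
$$\frac1{NT}\sum_{i=1}^N E\int_0^T w_i(t)\,\mathbf 1\{i\text{ is busy at }t\}\,dt .$$
Let $g_{N,T}$ be its supremum over causal schedulers, and $\hat g_{N,T}$ its supremum over prophets. As in the fluid analysis of [1], we let $N$ diverge first and $T$ second.

## 4 Fluid Model

This section shows that both problems reduce, in the limit, to a linear optimization for one site.

Write $(\bar G*a)(t)=\int_0^t\bar G(t-r)a(r)\,dr$. A *plan* with horizon $H$ is a bounded measurable function $a(t,w)\ge0$, vanishing for $t\notin[0,H]$, whose *occupancy* $b=\bar G*a$ never exceeds $1$. Given the weather, $a$ represents the rate at which the site starts jobs and $b$ the probability that it is busy. A plan is causal if $a(t,w)$ depends only on the restriction of $w$ to $(-\infty,t]$. Its rate and yield are
$$n(a)=\frac1H E\int_0^H a,\qquad y(a)=\frac1H E\int_0^H wb\le s .$$
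Let $\Phi_H(\lambda)$ be the supremum of $y(a)$ over causal plans with $n(a)\le\lambda$. Let $\hat\Phi_H(\lambda)$ be the same supremum over all plans. Both functions are concave, non-decreasing, and zero at $\lambda=0$.

**Theorem 1.** *For all $N$ and $T$ we have $g_{N,T}\le\Phi_T(\lambda)$. Moreover, the following limits exist and coincide:*
$$g:=\lim_{H\to\infty}\Phi_H(\lambda)=\lim_{T\to\infty}\liminf_{N\to\infty}g_{N,T}=\lim_{T\to\infty}\limsup_{N\to\infty}g_{N,T}.$$
*The same holds for $\hat g_{N,T}$ and $\hat\Phi_H$, with a limit $\hat g$.*

We first note that measures can be smoothed into plans. Let $A$ be a weather-dependent measure on $[0,H]$, of uniformly bounded mass, with $b=\bar G*A\le1$. Then
$$a^\varepsilon(t)=\varepsilon^{-1}A\big((t-\varepsilon,t]\big)\,\mathbf 1_{[0,H]}(t)\tag{1}$$
is a plan of no larger mass, causal if $A$ is. Its occupancy on $[0,H]$ is $\varepsilon^{-1}\int_{t-\varepsilon}^tb$, which tends to $b$ almost everywhere as $\varepsilon\to0$. The yields therefore converge too.

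*Proof of Theorem 1.* We treat the causal case. The other is identical, without the causality requirements.

*Upper bound.* Fix a scheduler, and let $A_i(t)$ count the jobs started at site $i$ by time $t$. For a path $\omega$ put
$$A(t,\omega)=\frac1N\sum_iE[A_i(t)\mid w_i=\omega],$$
where all the other randomness is integrated out. Since the sources are independent, $A(t,\omega)$ depends on $\omega$ only up to time $t$. Also $A(T,\omega)\le N\lambda T$ and $EA(T,w)\le\lambda T$. A service time is independent of the weather and of where and when its job starts, so
$$\int_{[0,t]}\bar G(t-r)\,A(dr,\omega)=\frac1N\sum_iP(i\text{ is busy at }t\mid w_i=\omega)\le1 .$$
The yield of $A$ is thus the performance of the scheduler, and (1) gives $g_{N,T}\le\Phi_T(\lambda)$.

*Lower bound.* We repeat a plan, with independent phases, on most of the sites, and keep the others as a reserve.

Fix $\gamma\in(0,1)$. Since $\lambda<\mu$, we can choose $\varepsilon\in(0,\gamma)$ with
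$$\lambda-(1-\gamma)(1-\varepsilon)^2\lambda<\gamma\mu .$$
Choose $d>0$ with $\bar G(d)>0$. Since $ED<\infty$, there is $M\ge d$ with
$$\sum_{k\ge0}\bar G(M+kd)\le\varepsilon\bar G(d).\tag{2}$$
Put $\Delta=H+M$, and take $H$ so large that $H/\Delta\ge1-\varepsilon$.

The constant $\mu\mathbf 1_{[0,H]}$ is a plan of rate $\mu>\lambda$ and yield $s-e_H$, where $e_H\to0$. Mixing with it raises the rate of any admissible plan to exactly $\lambda$ and lowers its yield by at most $e_H$. So let $a$ be a causal plan with $n(a)=\lambda$.

Call $\lfloor(1-\gamma)N\rfloor$ of the sites active. Each active site $i$ draws $U_i$ uniformly on $[0,\Delta)$, begins rounds at the times $\tau_j=j\Delta-U_i$, and sets
$$\alpha_i(t)=(1-\varepsilon)\mathbf 1\{t\ge0\}\sum_{j\ge0}a\big(t-\tau_j,\,w_i(\tau_j+\cdot)\big),\qquad\beta_i=\bar G*\alpha_i .$$
A plan has mass at most $1/\bar G(d)$ on any interval of length $d$. Apart from the factor $1-\varepsilon$, the current round contributes at most $1$ to $\beta_i$, and by (2) the earlier rounds contribute at most $\varepsilon$. Hence $\beta_i\le1-\varepsilon^2$. By stationarity,
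$$E\alpha_i(t)=\lambda_1:=(1-\varepsilon)\lambda H/\Delta\quad(t\ge0),\qquad E[w_i(t)\beta_i(t)]\ge(1-\varepsilon)^2y(a)\quad(t\ge\Delta).$$

Consider a server that, when idle, starts a job at the bounded rate $r_i=\alpha_i/(1-\beta_i)$. Given $(w_i,U_i)$, its probability $p$ of being busy solves $p=\bar G*(r_i(1-p))$. The function $\beta_i$ solves the same equation, so $p=\beta_i$ by Gronwall's lemma.

Let $I_i(t)$ indicate that this server is idle just before $t$, and let $\Lambda=\sum_ir_iI_i$. Send each arriving job to active site $i$ with probability $r_iI_i/\max(\Lambda,N\lambda)$, and otherwise to the reserve, which for now has unlimited capacity. In addition, start simulated dummy jobs at $i$ at rate $r_iI_i(1-N\lambda/\Lambda)^+$. The total start rate at $i$ is then exactly $r_iI_i$. Counting dummy jobs, the active sites therefore evolve as independent copies of the server above. Consequently
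$$E|\Lambda(t)-(1-\gamma)N\lambda_1|=O(\sqrt N)\quad\text{uniformly in }t.\tag{3}$$
Dummy jobs have total intensity $(\Lambda-N\lambda)^+$. Their mean number in $[0,T]$ is $O(\sqrt N)$, so they do not affect the limiting performance.

It remains to check that $\gamma N$ reserve sites suffice. Put $\lambda_0=\lambda-(1-\gamma)\lambda_1\in(0,\gamma\mu)$. Implement the routing with uniform marks, sending a job to the reserve when its mark is below $1-\Lambda/(N\lambda)$. By (3), the mean number of reserve jobs in $[0,T]$ with mark above $\lambda_0/\lambda$ is $O(\sqrt N)$. The other reserve jobs belong to a Poisson stream of rate $N\lambda_0$.

Choose $t_0>0$ with $\lambda_0(1/\mu+t_0)<\gamma$. The number of jobs of that stream present at some time in a given interval of length $t_0$ is Poisson, with mean at most $N\lambda_0(1/\mu+t_0)$. Cover $[0,T]$ by finitely many such intervals and apply the inequalities of Chebyshev and Markov. With probability tending to one, the reserve always holds fewer than $\gamma N$ jobs.

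The real scheduler follows this construction until the reserve is full, and acts arbitrarily afterwards. It is causal. For all large $H$ we obtain
$$\liminf_{T\to\infty}\liminf_{N\to\infty}g_{N,T}\ge(1-\gamma)^3\big(\Phi_H(\lambda)-e_H\big).$$
Take the upper limit in $H$, let $\gamma\to0$, and combine with the upper bound. ∎

## 5 Exploiting the model

We now compare the fractions of renewable production used without and with a forecast,
$$u=g/s,\qquad v=\hat g/s .$$

### The largest possible gain

**Theorem 2.** *Under the assumptions of Section 3,*
$$\rho\le u\le v\le u-u\ln u .$$
*In particular $v-u\le1/e$, and $v=1$ if and only if $u=1$.*

The proof uses a cascade of causal plans. Fix $H$ and $\delta>0$. Put $h_0=1$ and, for $k\ge1$, define on $[0,H]$
$$a_k=\frac w\delta\,(h_{k-1}-b_k)^+,\qquad b_k=\bar G*a_k,\qquad h_k=\min(h_{k-1},b_k).\tag{4}$$
The first plan starts one job for every $\delta$ units of energy it wastes. Each later plan does likewise, but counts only the waste that all its predecessors' occupancies would have avoided.

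Given $h_{k-1}$, (4) is a Volterra equation with a bounded kernel and a Lipschitz nonlinearity. Picard iteration gives a unique solution, which is causal and satisfies $0\le a_k\le1/\delta$. The function $b_k$ is continuous and starts at $0$. On any interval where $b_k>1$ we have $a_k=0$, so $b_k$ cannot increase there. Hence $b_k\le1$, and $a_k$ is a causal plan. Note also that
$$\delta a_k=w\,(h_{k-1}-h_k).\tag{5}$$

The next two lemmas hold for each fixed weather path. In both, $a^\circ\ge0$ is any bounded measurable function on $[0,H]$, $b^\circ=\bar G*a^\circ$, and integrals are over $[0,H]$.

**Lemma 1.** *If $a\ge0$ is bounded and measurable and $b=\bar G*a$, then $\int a\,\mathbf 1\{b<b^\circ\}\le\int a^\circ$.*

*Proof.* Put $\tilde a=a\mathbf 1\{b<b^\circ\}$ and $\phi(t)=\int_0^t(\tilde a-a^\circ)$, with $\phi=0$ at negative times. By Fubini's theorem,
$$(\bar G*\tilde a)(t)-b^\circ(t)=E[\phi(t)-\phi(t-D)].\tag{6}$$
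Suppose that $\phi(H)>0$. Then the running maximum $\phi^*$ of $\phi$ is Lipschitz and not constant. So there is $t\in(0,H)$ at which $\phi^*$ has a positive derivative and $\phi'(t)=\tilde a(t)-a^\circ(t)$.

We have $\phi(t)=\phi^*(t)$, since otherwise $\phi^*$ would be constant near $t$. The right side of (6) is therefore non-negative. Moreover $t$ minimizes $\phi^*-\phi$, so $\phi'(t)>0$ and $\tilde a(t)>0$. This implies $(\bar G*\tilde a)(t)\le b(t)<b^\circ(t)$, so the left side of (6) is negative, a contradiction. ∎

**Lemma 2.** *For every $m\ge1$,*
$$\int w\min(1,b^\circ)\le\int wh_m+m\delta\int a^\circ .$$

*Proof.* The difference $\min(h_{k-1},b^\circ)-\min(h_k,b^\circ)$ is at most $h_{k-1}-h_k$, and vanishes unless $h_k<b^\circ$. If $h_k<h_{k-1}$, then $h_k=b_k$. Summing over $k$ gives
$$\min(1,b^\circ)\le h_m+\sum_{k=1}^m(h_{k-1}-h_k)\,\mathbf 1\{b_k<b^\circ\}.$$
Multiply by $w$ and integrate. By (5), the $k$-th term of the sum becomes $\delta\int a_k\mathbf 1\{b_k<b^\circ\}$, which is at most $\delta\int a^\circ$ by Lemma 1. ∎

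*Proof of Theorem 2.* The constant plan $\lambda\mathbf 1_{[0,H]}$ has yield tending to $\rho s$, so $u\ge\rho$. Clearly $u\le v\le1$.

For the main inequality put $\pi_k=\frac1HE\int wh_k$, so that $\pi_0=s$. Applying Lemma 2 to an arbitrary plan and taking expectations gives
$$\hat\Phi_H(\lambda)\le\pi_m+m\delta\lambda.\tag{7}$$
Write $\Phi_H(\lambda)=su_H$, where $0<u_H\le1$. The concave function $\Phi_H$ has a supporting line at $\lambda$. That is, there are $c,\theta\ge0$ with $\Phi_H(x)\le c+\theta x$ for all $x\ge0$ and $c+\theta\lambda=su_H$. Since $a_k$ is causal and $h_k\le b_k$, (5) gives
$$\pi_k\le y(a_k)\le c+\theta\,n(a_k)=c+\frac\theta\delta(\pi_{k-1}-\pi_k).$$
Equivalently, $\pi_k-c\le\frac\theta{\theta+\delta}(\pi_{k-1}-c)$. Iterating and inserting the result in (7),
$$\hat\Phi_H(\lambda)\le c+(s-c)\Big(\frac\theta{\theta+\delta}\Big)^m+m\delta\lambda.\tag{8}$$

We claim that $\hat\Phi_H(\lambda)\le s\psi(u_H)$. This is trivial if $u_H=1$. If $\theta=0$, take $m=1$ and $\delta\to0$ in (8). Otherwise take $\delta=\theta\ln(1/u_H)/m$ and let $m\to\infty$:
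$$\hat\Phi_H(\lambda)\le c+(s-c)u_H-(su_H-c)\ln u_H=s\psi(u_H)+c\,(1-u_H+\ln u_H).$$
The last term is non-positive, which proves the claim. Letting $H\to\infty$ gives $v\le\psi(u)$. Finally, $-u\ln u\le1/e$, and $\psi(u)<1$ for $u<1$. ∎

In [1] the system has a load-limited regime, where some renewable energy is lost, and a renewables-limited regime, where none is. Theorem 2 shows that, for all the sources of Section 3, no forecast can move the boundary between them.

### Sharpness

**Theorem 3.** *(a) Fix $\rho\in(0,1)$ and let service times be deterministic. Every pair with $\rho<u<1$ and $u<v<\psi(u)$ is attained by some stationary $\{0,1\}$-valued source.*

*(b) Fix any service time law with finite mean. Every pair with $0<u<1$ and $u\le v\le\psi(u)$ is a limit of pairs attained by such sources, with $\rho\to0$.*

*Proof.* Take $p,z\in(0,1)$ and $K>\ln(1/p)$, and put $\Delta=p/\lambda$. Let $\tau_j=j\Delta+U$, with $U$ uniform on $[0,\Delta)$. The source equals $1$ exactly on the spells $[\tau_j,\tau_j+L_j)$, where
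$$L_j=\sigma\big(1-z+z\min(X_j,K)\big)$$
and the $X_j$ are independent standard exponential variables. Choose $\sigma>0$ so that the largest possible length $\ell$ is below $\Delta/2$. Write $L$ for a generic length. Then $s=EL/\Delta$, and the mean residual length of a spell in progress is at most $EL$.

Let $\ell_p=\sigma(1-z+z\ln(1/p))$, so that $P(L>\ell_p)=p$. Put
$$q=\frac{E[L;\,L>\ell_p]}{EL}=\frac{(1-z)p+z(\psi(p)-e^{-K})}{1-ze^{-K}},\qquad\eta=\sum_{i\ge1}\bar G(i\Delta-\ell).$$
We claim that
$$\frac up\ \text{ and }\ \frac vq\ \text{ both lie in }\ \Big[\frac{\bar G(2\ell)}{1+\eta},\,1+\eta\Big].\tag{9}$$

For the upper bounds, fix $t$ and consider the first $j$ with $\tau_j+\ell>t$. Spell $j+i$ begins more than $i\Delta-\ell$ after $t$. The past of the source determines $U$, and given this past
$$E\int_t^\infty\bar G(r-t)w(r)\,dr\le(1+\eta)EL .$$
Thus $y(a)\le(1+\eta)\,n(a)\,EL$ for causal plans, which gives $u\le(1+\eta)p$.

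For an arbitrary plan put $m_j=\int_{t<\tau_j+\ell}a(t)\,\bar G((\tau_j-t)^+)\,dt$. The same observation gives $\sum_jm_j\le(1+\eta)\int a$. During spell $j$ we have $b\le\min(1,m_j)$, so the energy used in that spell is at most $(L_j-\ell_p)^++\ell_pm_j$. Therefore
$$\hat g\le E(L-\ell_p)^+/\Delta+(1+\eta)\ell_p\lambda\le(1+\eta)qs .$$

For the lower bounds, take $c_j\in[0,1]$, spread mass $c_j/(1+\eta)$ uniformly on $[\tau_j-\ell,\tau_j)$, and restrict to $[0,H]$. By the definition of $\eta$, the occupancy is at most $1$. During spell $j$ it is at least $c_j\bar G(2\ell)/(1+\eta)$, except near the ends of the horizon. The causal choice $c_j=p$ and the prophet's choice $c_j=\mathbf 1\{L_j>\ell_p\}$ both have rate at most $\lambda$. They give the two lower bounds in (9).

By continuity, $q$ takes every value in $(p,\psi(p))$ as $z$ and $K$ vary. In case (a), $p>\rho$ means $\Delta>1/\mu$. For small $\sigma$ we then have $\eta=0$ and $\bar G(2\ell)=1$, so $(u,v)=(p,q)$. In case (b), $\eta\le\sum_i\bar G(i\Delta/2)\le2\rho/p$, and it suffices to let $\sigma$ and $\rho$ tend to $0$. The boundary pairs follow by a further limit. ∎

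The supremum of $v-u$ at load $\rho$, over all sources and service time laws, is therefore $1/e$ for $\rho\le1/e$ and $-\rho\ln\rho$ for larger loads.

### Two-state Markov sources

We return to the model of [1]. Service times are exponential, and the source jumps from $0$ to $1$ at rate $\nu_S>0$ and back at rate $\nu_C>0$. Thus $s=\nu_S/(\nu_S+\nu_C)$. Define
$$f_j=\frac{\nu_S+\nu_C+j\mu}{\nu_S+j\mu},\qquad F(x)=\sum_{k\ge0}f_1\cdots f_k\,x^k,\qquad\rho_c=sf_1=\frac{\nu_S+s\mu}{\nu_S+\mu}<1 .$$
The hypergeometric series $F$ converges on $[0,1)$ and diverges at $1$, where we set $1/F(1)=0$.

**Theorem 4.** *For two-state Markov sources and exponential service times,*
$$g=\min\Big\{s,\frac\rho{f_1}\Big\},\qquad\hat g=\min_{0\le x\le1}\Big\{\rho x+\frac s{F(x)}\Big\}.$$
*We have $\hat g>g$ if and only if $\rho<\rho_c$. If $\rho=p\rho_c$ with $p\in(0,1)$ fixed, $\nu_S/\mu\to0$ and $\nu_C/\mu\to\infty$, then $u=p$ and $v\to\psi(p)$.*

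The expression for $g$ is the value obtained in [1] for the rule that prefers sunny sites. The last statement shows that the model of [1] already approaches the worst case of Theorem 2.

*Proof.* Rescale time so that $\mu=1$ and $\lambda=\rho$. Let $J_H(x)=\sup_a[y(a)-xn(a)]$, over all plans. This function is convex and non-increasing. It vanishes for $x\ge1$, because $y(a)\le n(a)$. By concave duality,
$$\hat\Phi_H(\rho)=\min_{0\le x\le1}\{\rho x+J_H(x)\}.\tag{10}$$

*A formula for $J_H$.* Fix $x\in(0,1)$. Run a reservoir of capacity $x$ backwards in time:
$$Q(H)=0,\qquad-Q'=\tilde w-Q,$$
where $\tilde w=w$ when $Q<x$, and $\tilde w=\min(w,x)$ when $Q=x$. Then $Q(t)=\int_t^He^{-(r-t)}\tilde w(r)\,dr\le x$. For every plan,
$$\int wb-x\int a=\int(w-\tilde w)\,b+\int(Q-x)\,a\le\int(w-\tilde w).\tag{11}$$
The set $O=\{Q=x\}$ is a finite union of closed intervals, and $w=\tilde w$ outside it. Consider the measure that has density $1$ on $O$ and, at the left end of each interval, the atom that raises $b$ to $1$. It is carried by $O$, has mass at most $1+H$, and satisfies $b\le1$ with equality on $O$. It therefore gives equality in (11). By (1),
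$$J_H(x)=\frac1HE\int(w-\tilde w).$$

*The limit of $J_H$.* Take any sequence $H\to\infty$ along which the following limits exist for all $k\ge0$:
$$J=\lim J_H(x),\qquad S_k=\lim\frac1HE\int Q^kw,\qquad C_k=\lim\frac1HE\int Q^k(1-w).$$
In reversed time $w$ is a Markov chain with the same rates, and $Q$ is adapted to it. Apply Dynkin's formula to the bounded quantities $Q^k(1-w)$ and $Q^{k+1}$, and use $Q^k\tilde w=Q^kw-x^k(w-\tilde w)$. After division by $H$ the boundary terms vanish in the limit, leaving
$$(k+\nu_S)\,C_k=\nu_CS_k,\qquad S_k-Jx^k=S_{k+1}+C_{k+1}.$$
Hence $S_k=Jx^k+f_{k+1}S_{k+1}$. Starting from $S_0=s$,
$$s=J\sum_{k<m}f_1\cdots f_k\,x^k+f_1\cdots f_m\,S_m .$$
The last term tends to $0$, because $S_m\le x^m$ and $f_j\to1$. Every subsequential limit is therefore $s/F(x)$, so $J_H(x)\to s/F(x)$. This also holds at $x=0$ and $x=1$. The functions $J_H$ are monotone and the limit is continuous, so the convergence is uniform. Now (10) gives the formula for $\hat g$.

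*The causal value.* Given the past, the mean of $\int_t^\infty e^{-(r-t)}w(r)\,dr$ is at most
$$s+\frac{1-s}{1+\nu_S+\nu_C}=\frac1{f_1}.$$
Thus $g\le\min\{s,\rho/f_1\}$. The function $s/F$ is convex, as a limit of convex functions, and has slope $-\rho_c$ at $0$. Hence $s/F(x)\ge s-\rho_cx$. For $\rho\ge\rho_c$ it follows that $\hat g=s$, and then $g=s$ by Theorem 2. For $\rho<\rho_c$, multiplying plans for load $\rho_c$ by $\rho/\rho_c$ gives $g\ge\rho/f_1$.

*Strict gain.* Let $\rho<\rho_c$. For $x<1/f_1$ we have
$$\rho x+s/F(x)\ge s-(\rho_c-\rho)x>\rho/f_1 .$$
For $x\ge1/f_1$ the left side also exceeds $\rho/f_1$, because $f_1>1$ and $s/F>0$ on $[0,1)$. So $\hat g>g$.

*The extremal limit.* With $\rho=p\rho_c$ we have $u=p$ and $v=\min_\xi\{p\xi+1/F(\xi/f_1)\}$, where only $\xi\le1/p$ matters. The ratios $f_j/f_1$ decrease in $j$ and tend to $1/j$ in the stated limit. By dominated convergence, $F(\xi/f_1)\to e^\xi$ uniformly on bounded intervals. Therefore $v\to\min_{\xi\ge0}\{p\xi+e^{-\xi}\}=\psi(p)$. ∎

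For example, let $\nu_S=\nu_C=\mu$. Then $s/F(x)=(1-x)^2/(2-x)$, and for $\rho\le3/4$,
$$g=\tfrac23\rho,\qquad\hat g=2\sqrt{1-\rho}-2(1-\rho).$$
The gain is largest at $\rho=7/16$. There the forecast recovers one sixth of the production, and the grid power per site falls from $\rho-g=7/48$ to $\rho-\hat g=3/48$.

### Bahncards with random validity

Lemma 2 holds path by path, so it also gives a worst-case result. In the full-discount Bahncard problem, a customer pays at rate $w(t)$ whenever she holds no valid card. Here $w:[0,H]\to[0,1]$ is any fixed measurable function, revealed as time passes. A card costs $x>0$. We let each card be valid for an independent time distributed as $D$, not known before the purchase. The benchmark knows $w$ in advance, but not the validity periods.

**Corollary.** *For every known law of $D$ and every $m\ge1$, there is a randomized online algorithm whose expected cost is at most $\big(1-(1+1/m)^{-m}\big)^{-1}$ times that of the benchmark. This ratio tends to $e/(e-1)$.*

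*Proof.* Take $\delta=x/m$ in (4) and put $W_k=\int w(1-h_k)$. If $A$ is the benchmark's mean purchase measure, then it holds a card with probability at most $\min(1,\bar G*A)$. By Lemma 2, after smoothing as in (1), its expected cost is at least $W_m$.

Algorithm $k$ buys at rate $a_k/(1-b_k)\le1/\delta$ whenever it holds no card, with $0/0=0$. As in Section 4, it holds a card with probability $b_k$. By (5), its expected cost is at most
$$W_k+m(W_k-W_{k-1})=m(\kappa W_k-W_{k-1}),\qquad\kappa=1+1/m .$$
Choose $k\in\{1,\dots,m\}$ with probability $\kappa^{k-1}/(m(\kappa^m-1))$. Since $W_0=0$, the resulting bound telescopes to $\kappa^mW_m/(\kappa^m-1)$. ∎

### Correlated sources

Theorem 2 can fail even if the sites share nothing but a clock. Let $D=1$, $\rho<1/2$ and $0<\ell<1$. Put $\tau_j=3j+U$, with one uniform phase $U\in[0,3)$ common to all sites. Each site is sunny on $[\tau_j,\tau_j+\ell)$ with probability $\rho$, independently over sites and over $j$, and is dark otherwise. Each source is stationary. The following counts hold up to $o(N)$ on any fixed horizon, by the law of large numbers.

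Under a causal scheduler, the at most $\rho N$ sites that are busy just before $\tau_j$ are independent of the $\rho N$ sites that become sunny. Only $\rho\ell N$ further jobs arrive during the spell. The scheduler thus uses at most a fraction $\rho+\ell$ of the production.

A prophet can send the $\rho(1-\ell)N$ jobs arriving in $[\tau_j-1+\ell,\tau_j)$ to sites that are about to be sunny. It sends the other jobs of $[\tau_{j-1},\tau_j)$ to the remaining sites, which suffice because $1-\rho>\rho$. In the long run it uses at least a fraction $1-\ell$ of the production. The gain approaches $1-\rho$ as $\ell\to0$, which exceeds $1/e$.

## 6 Conclusions

We have determined how much a perfect weather forecast can be worth to a large federation with i.i.d. stationary sources and non-preemptive jobs of unknown duration. In the mean field limit it raises the fraction of renewable production used from $u$ to at most $u-u\ln u$, and this curve cannot be improved. With two-state Markov sources and exponential jobs, the gain has an explicit expression and is positive exactly in the load-limited regime.

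The bound does not extend to synchronized sources, for which a forecast can recover almost all of the production. We have not determined whether it holds for each finite number of sites, nor what replaces it when service times are announced on arrival.
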